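# Sharp Thresholds for Local and Global Minimizers of Symmetric Nonnegative Matrix Factorization on Planted Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract:** Symmetric nonnegative matrix factorization (SymNMF) clusters data by factorizing a similarity matrix and selecting the largest entry in each row of the factor. We determine when this works for $r$ noiseless planted clusters of equal size, where $\theta$ is the ratio of between-cluster to within-cluster similarity. There are two thresholds, with sharp constants for large $r$. Every global minimizer recovers the clusters if $\theta<1/(1+\sqrt r)$, whereas some global minimizer mislabels almost all points if $\theta\ge(1+\varepsilon)/\sqrt r$ and $r$ is large. If $\theta$ is small and $\theta\le(1-\varepsilon)/r$, every well-conditioned local minimizer is global, and every spurious local minimizer can be improved by changing two columns. Just above $1/r$, finite projective planes give well-conditioned spurious local minimizers for infinitely many $r$. We also study an approximate augmented Lagrangian method with a second-order test. Whenever its penalty stays bounded, its well-conditioned limit points recover the clusters up to $\theta$ of order $1/\sqrt r$. The recovery results extend to dense noisy block models with $r$ fixed and many data points.

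**Keywords:** Symmetric nonnegative matrix factorization; Spurious local minima; Augmented Lagrangian method; Projective plane; Clustering

## 1 Introduction

Grouping data by pairwise similarity is a basic task in data analysis. Given a symmetric similarity matrix $A\in\mathbb R^{n\times n}$, symmetric nonnegative matrix factorization [2, 5] solves

$$\text{(SymNMF)}\qquad \min_{X\in\mathbb R^{n\times r},\,X\ge0} f(X)\triangleq\frac12\|A-XX^\top\|_F^2 \tag{1}$$

and labels each point by the position of the largest entry in its row of $X$.

Problem (1) is NP-hard already for $r=2$ [15]. Splitting methods [8, 17] replace $XX^\top$ by $XY^\top$ and converge to stationary points. Liang [7] constrains only $Y$ and enforces $X=Y$ by an approximate augmented Lagrangian method (AALM). On planted data, that method usually reached a lower objective value than its competitors. These works leave three questions unanswered. Is a local minimizer global? Does a global minimizer give the right clusters? Can the multipliers help to avoid bad local minimizers?

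Existing answers cover special cases. For a rank-one ground truth there are no spurious local minimizers [16]; see also [3]. For higher rank, Zhang [16] found spurious local minimizers with identical columns on perfectly separated but unbalanced clusters, and argued that the usual stability proofs cannot work under nonnegativity. Paul and Chen [13] proved that (1) recovers the components of a disconnected graph, but their consistency theorem for connected block models concerns an orthogonal tri-factorization. Mao et al. [9] proved uniqueness of the factor when the block matrix is diagonal. Benign landscapes are known for a different, sphere-constrained model with two clusters [10]. We know of no landscape guarantee for (1) itself with many clusters and positive similarity between them. In that case even the exact factor is not unique.

In this paper, we study $r$ clusters of equal size with similarity $1$ within clusters and $\theta$ between them. We call $X$ well conditioned if its normalized smallest singular value is at least a fixed $\delta>0$, on which our constants depend. We prove the following.

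1. All global minimizers recover the clusters if $\theta<1/(1+\sqrt r)$. For large $r$ and $\theta\ge(1+\varepsilon)/\sqrt r$, one of them uses at most $\varepsilon r$ labels (Theorem 3).
2. If $\theta$ is small and $\theta r\le1-\varepsilon$, every well-conditioned local minimizer is global. Every spurious one wastes a column, and changing two columns improves it (Theorem 7). The constant $1$ is sharp (Proposition 8). Thus the threshold is the point at which a data point has as much total similarity outside its cluster as inside.
3. If AALM uses a second-order test and its penalty stays bounded, its well-conditioned limit points recover the clusters for $\theta\le c/\sqrt r$. Unequal cluster sizes are allowed here (Theorem 10). We do not prove that the penalty stays bounded.

The second result is the main one. Its proof shifts weight between entries of $X$, in the spirit of Motzkin and Straus [11]. It then uses the count behind the extremal bound for graphs without 4-cycles [4, 14], for which projective planes are also the extremal examples. That a splitting method can have fewer stable points than the underlying problem is known in other settings, such as phase retrieval [6].

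Our notation is as follows: 1) $X_j$ is the $j$-th column of $X$; 2) $\mathbf 1$ is the all-ones vector, $J=\mathbf 1\mathbf 1^\top$, and $e_i$ is a unit coordinate vector; 3) $\circ$ is the entrywise product; 4) $M_+$ and $M_-$ are the entrywise positive and negative parts of $M$; 5) $\sigma_{\min}$ is the smallest singular value; 6) $V$ is *supported on* $X$ if $V_{ij}=0$ whenever $X_{ij}=0$.

Section 2 describes the algorithm and its limit points. Section 3 proves the thresholds for noiseless data, Section 4 treats noise, and Section 5 concludes.

## 2 The Approximate Augmented Lagrangian Method

### 2.1 Algorithm

For $X\in\mathbb R^{n\times r}$ and $Y\ge0$, let

$$\mathcal L_\rho(X,Y;\Lambda)=\frac12\|A-XY^\top\|_F^2+\langle\Lambda,X-Y\rangle+\frac\rho2\|X-Y\|_F^2 .$$

Its Hessian form in the direction $(U,V)$ is

$$H_\rho(U,V)=\|UY^\top+XV^\top\|_F^2+2\langle XY^\top-A,UV^\top\rangle+\rho\|U-V\|_F^2 .$$

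Algorithm 1 is the method of [7] with a curvature test of the kind used in [1].

---

**Algorithm 1** (AALM with a second-order test)

**Require:** $\epsilon_k\downarrow0$, $\tau\in[0,1)$, $\mu>1$, $\nu>0$, $\rho_0>0$, $(X^0,Y^0,\Lambda^0)$, and $\Upsilon\ge f(X^{\rm feas})$ for some $X^{\rm feas}\ge0$. For $k=1,2,\dots$:

**Step 1.** Find $X^k$ and $Y^k\ge0$ at which $\mathcal L_{\rho_{k-1}}(\cdot,\cdot\,;\Lambda^{k-1})$ is at most $\Upsilon$, its first-order conditions hold with residual at most $\epsilon_k$, and
$$H_{\rho_{k-1}}(U,V)\ge-\epsilon_k(\|U\|_F^2+\|V\|_F^2)\quad\text{for all } U \text{ and all } V \text{ supported on } Y^k .$$

**Step 2.** Set $\Lambda^k=\Lambda^{k-1}+\rho_{k-1}(X^k-Y^k)$.

**Step 3.** If $\|X^k-Y^k\|_\infty\le\tau\|X^{k-1}-Y^{k-1}\|_\infty$, set $\rho_k=\rho_{k-1}$. Otherwise set $\rho_k=\max\{\mu\rho_{k-1},\|\Lambda^k\|_\infty^{1+\nu}\}$.

---

**Remark 1** *Any local minimizer of the subproblem with value at most $\Upsilon$ is admissible in Step 1. The curvature test is an eigenvalue computation and involves no copositivity test.*

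### 2.2 Convergence

Write $M=XX^\top-A$. A matrix $X\ge0$ is a *KKT point* of (1) if $MX\ge0$ and $(MX)\circ X=0$. It is a *second-order point* if, in addition,

$$Q(V)\triangleq\langle M,VV^\top\rangle+\tfrac12\|XV^\top+VX^\top\|_F^2\ge0\quad\text{for all $V$ supported on $X$}.$$

Since $2Q$ is the Hessian form of $f$, every local minimizer is a second-order point. A KKT point is *$\rho$-stable* if, at $(X,X)$, we have $H_\rho(U,V)\ge0$ for all $U$ and all $V$ supported on $X$. As $H_\rho(V,V)=2Q(V)$ there, a $\rho$-stable point is a second-order point.

**Proposition 2** *The iterates of Algorithm 1 are bounded. Every limit point has the form $(X,X)$, where $X$ is a second-order point with $f(X)\le\Upsilon$. If $\rho_k\le\rho$ for all $k$, then $X$ is $\rho$-stable.*

**Proof.** Let $\Delta_k=X^k-Y^k$ and $R^k=A-X^k(Y^k)^\top$. Steps 1 and 2 give

$$\tfrac12\|R^k\|_F^2+\frac{\|\Lambda^k\|_F^2-\|\Lambda^{k-1}\|_F^2}{2\rho_{k-1}}\le\Upsilon,\qquad \Lambda^k=R^kY^k+o(1).$$

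Also $\|Y^k\|_F^2=\operatorname{tr}(A-R^k)-\langle\Delta_k,Y^k\rangle$. So a bound on $R^k$ implies $\|Y^k\|_F\le C(1+\|\Delta_k\|_F)$.

If $\{\rho_k\}$ is bounded, then $\Delta_k$ eventually decays geometrically and $\Lambda^k$ converges. Suppose instead that $\rho_k\to\infty$. Whenever $\|\Lambda^k\|_F\ge\|\Lambda^{k-1}\|_F$, we have $\frac12\|R^k\|_F^2\le\Upsilon$ and $\|\Delta_k\|_F\le2\|\Lambda^k\|_F/\rho_{k-1}$. Hence $\|\Lambda^k\|_F\le C'(1+\|\Lambda^k\|_F/\rho_{k-1})$ at these indices. In both cases $\Lambda^k$ is bounded and $\Delta_k\to0$.

It follows that $\frac12\|R^k\|_F^2\le\Upsilon-\langle\Lambda^{k-1},\Delta_k\rangle\to\Upsilon$, so the iterates are bounded. Adding the first-order conditions for the two blocks eliminates $\Lambda^k$ and gives the KKT conditions in the limit. A matrix supported on the limit is eventually supported on $Y^k$ along the subsequence. The curvature test therefore passes to the limit for $U=V$, and for all $U$ when the penalty is bounded. ■

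## 3 Minimizers of the Block Model

Let $Z\in\{0,1\}^{n\times r}$, $r\ge2$, be the membership matrix of clusters of sizes $n_1,\dots,n_r$. Let $A=ZWZ^\top+N$, where $W\ge0$ is symmetric and $N$ is noise. Put

$$\Phi=Z(Z^\top Z)^{-1/2},\qquad\lambda=\max_i n_iW_{ii},\qquad B=\lambda^{-1}(Z^\top Z)^{1/2}W(Z^\top Z)^{1/2}.$$

We divide $A$ and $\rho$ by $\lambda$ and $X$ by $\sqrt\lambda$, so that $A=\Phi B\Phi^\top+\widehat N$. The equal-size model of the introduction corresponds to

$$B_\theta=(1-\theta)I+\theta J,\qquad0\le\theta<1 .$$

Write $X=\Phi\bar X+X^\perp$ with $\bar X=\Phi^\top X\ge0$. At a KKT point, $\langle MX,X^\perp\rangle=-\langle MX,\Phi\bar X\rangle\le0$. Since $X^\top X\succeq X^{\perp\top}X^\perp$, this gives

$$\|X^{\perp\top}X^\perp\|_F^2\le\langle\widehat NX,X^\perp\rangle. \tag{2}$$

If $\widehat N=0$, then every KKT point has the form $\Phi\bar X$. Moreover, every $X$ then satisfies

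$$f(X)\ge\tfrac12\|B-\bar X\bar X^\top\|_F^2+\tfrac12\|X^{\perp\top}X^\perp\|_F^2, \tag{3}$$

with equality when $X^\perp=0$. So the noiseless problem has the same local and global minimizers as the $r\times r$ problem with data $B$. Second-order and $\rho$-stable points also descend to that problem.

For the rest of this section, $A=B$ and $X$ is $r\times r$. We say that $X$ *recovers the clusters* if each row has a unique largest entry and these entries lie in distinct columns. We use the notation

$$P=XX^\top,\qquad w_{ij}=X_{ij}^2,\qquad p_i=\sum_jw_{ij},\qquad g_j=\sum_iw_{ij},\qquad s_j=\sum_iX_{ij},\qquad \pi_i=\sum_jX_{ij}s_j=\sum_kP_{ik},$$

and we call a sum of the $w_{ij}$ a *mass*.

### 3.1 Global Minimizers

Since $B_\theta^{1/2}\ge0$, the global minimizers for $B_\theta$ are its exact nonnegative factors. For each prime $q$ there is a projective plane with $q^2+q+1$ points and as many lines. Its point–line incidence matrix $F$ has row and column sums $q+1$ and satisfies $FF^\top=qI+J$.

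**Theorem 3** *Let $B=B_\theta$.*

*i) If $\theta<1/(1+\sqrt r)$, every global minimizer recovers the clusters.*

*ii) Let $\varepsilon>0$, let $r$ be sufficiently large, and let $(1+\varepsilon)/\sqrt r\le\theta<1$. Then there is a positive global minimizer whose row maxima are unique and lie in at most $\varepsilon r$ columns.*

**Proof.** i) Let $XX^\top=B_\theta$. The matrix $X^\top X$ has the same eigenvalues as $B_\theta$, so $g_j\ge1-\theta$. Suppose that all entries of row $i$ are at most $\sqrt\theta$. Then $X_{ij}X_{kj}\le\theta$ for all $j$ and $k$, and so $X_{ij}g_j\le\theta s_j$. Multiplying by $X_{ij}$ and summing over $j$ gives

$$1-\theta\le\theta\pi_i=\theta(1-\theta+\theta r).$$

This says $(1-\theta)^2\le\theta^2r$, contrary to the assumption. Hence every row has an entry above $\sqrt\theta$. No column has two such entries, because $P_{ik}=\theta$ for $i\ne k$. So each row and each column has exactly one.

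ii) Let $q$ be the largest prime with $m=q^2+q+1\le r$. By the prime number theorem, $m/r\to1$. Put $\beta=(q+1-\sqrt q)/m$. The matrix $O=\operatorname{diag}\big((F-\beta J)/\sqrt q,\ I_{r-m}\big)$ is orthogonal and fixes $\mathbf 1$. Hence

$$X=B_\theta^{1/2}O=\sqrt{1-\theta}\,(O+\alpha J),\qquad \alpha=\frac{\sqrt{1+\theta r/(1-\theta)}-1}{r},$$

satisfies $XX^\top=B_\theta$. We have $\alpha\ge(\sqrt{1+\varepsilon}\,r^{1/4}-1)/r$, while $\beta/\sqrt q=(1+o(1))r^{-3/4}$. So $X>0$ for large $r$. For $i\le m$, row $i$ attains its maximum exactly at the lines through the point $i$.

Fix a point. Let $h\in\mathbb R^r$ have distinct positive entries on the $q+1$ lines through it and vanish elsewhere. These lines cover all points. For $\Omega=\mathbf 1h^\top-h\mathbf 1^\top$, the matrix $X\Omega$ is a positive multiple of $\mathbf 1h^\top$ minus a matrix that is constant in each row. So for small $t>0$, the exact factor $Xe^{t\Omega}$ is positive, has unique row maxima, and the maxima of its first $m$ rows lie on these $q+1$ lines. It uses at most $q+1+r-m=o(r)$ labels. ■

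### 3.2 Entrywise Inequalities

In this subsection, $B$ is any symmetric matrix with

$$0\le B_{ii}\le1,\qquad0\le B_{ik}\le\theta\ \ (i\ne k),\qquad\eta\triangleq\theta\sqrt r\le1, \tag{4}$$

and $X$ is a KKT point. Define

$$d_i=B_{ii}-p_i,\qquad a_{ij}=p_i-w_{ij},\qquad b_{ij}=g_j-w_{ij},\qquad R_i=\sum_{k\ne i}P_{ik}^2,\qquad c_{ij}=\sum_{k\ne i,\,l\ne j}X_{il}X_{kl}X_{kj}.$$

Thus $a_{ij}$ and $b_{ij}$ are the masses of the rest of the row and the rest of the column. For $X_{ij}>0$, the equation $(MX)_{ij}=0$ reads

$$X_{ij}(b_{ij}-d_i)+c_{ij}=\sum_{k\ne i}B_{ik}X_{kj}\in[0,\theta s_j]. \tag{5}$$

Complementarity also gives $(MP)_{ii}=0$, that is, $R_i=p_id_i+\sum_{k\ne i}B_{ik}P_{ik}$. Hence $p_i(p_i-1)\le\eta^2/4$, and $u=\pi_i-p_i$ satisfies $u^2\le rR_i\le r(p_id_i+\theta u)$. Since $p_id_i\le1/4$, we obtain

$$p_i\le1+\eta^2/4,\qquad\pi_i\le p_i+\theta r+\sqrt{rp_i(d_i)_+},\qquad\theta\pi_i\le4\eta, \tag{6}$$

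$$\max\Big\{p_id_i,\ \sum_jw_{ij}b_{ij}\Big\}\le R_i\le p_id_i+4\eta\le5. \tag{7}$$

At a KKT point the Hessian has the following form along entrywise rescalings:

$$\begin{aligned}Q(X\circ\gamma)={}&2\sum_i\Big(\sum_jw_{ij}\gamma_{ij}\Big)^2+2\sum_j\Big(\sum_iw_{ij}\gamma_{ij}\Big)^2-2\sum_{i,j}w_{ij}^2\gamma_{ij}^2\\&+\sum_j\sum_{i<k}B_{ik}X_{ij}X_{kj}(\gamma_{ij}-\gamma_{kj})^2+\sum_CX_C\Big[\Big(\sum_{e\in C}\gamma_e\Big)^2-2\sum_{e\in C}\gamma_e^2\Big].\end{aligned} \tag{8}$$

Here $C$ runs over the rectangles $\{i,k\}\times\{j,l\}$, and $X_C$ is the product of the four entries of $C$. To verify (8), expand

$$\frac f2=\text{const}+\frac14\Big(\sum_ip_i^2+\sum_jg_j^2-\sum_{i,j}w_{ij}^2\Big)+\sum_CX_C-\frac12\sum_iB_{ii}p_i-\sum_j\sum_{i<k}B_{ik}X_{ij}X_{kj}.$$

Differentiate twice along $X\circ\gamma$, and subtract $\sum_e\gamma_e^2X_e\,\partial_e(f/2)$, which vanishes by complementarity. This operation multiplies each monomial $X_{e_1}\cdots X_{e_m}$ by $(\sum_h\gamma_{e_h})^2-2\sum_h\gamma_{e_h}^2$, and (8) follows.

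**Lemma 4** *Let $X$ be a second-order point and let $X_{ij}>0$.*

*i) $Q(e_ie_j^\top)=g_j-d_i+w_{ij}\ge0$.*

*ii) If $b_{ij}>0$, then $c_{ij}\le\theta s_j(g_j/b_{ij})^2$.*

*iii) If $a_{ij},b_{ij}>0$, then $2X_{ij}^3(1-2\eta/a_{ij}^2)\le\theta s_j(g_j/b_{ij})^2$.*

**Proof.** Part i) is immediate from the definition of $Q$. Write $x,a,b$ for $X_{ij},a_{ij},b_{ij}$. In (8), take

$$\gamma_{ij}=1/x^2,\qquad\gamma_{kj}=-1/b\ \ (k\ne i),\qquad\gamma_{il}=-\alpha\ \ (l\ne j),$$

and $\gamma=0$ elsewhere, where $\alpha=0$ or $\alpha=1/a$.

In the first three sums, the contributions of the other rows and columns cancel, leaving $2(1-\alpha a)^2-2$. The fourth sum is at most $\theta s_j(g_j/b)^2/x^3+\alpha^2\theta\pi_i$.

A rectangle that does not contain $(i,j)$ has at most two nonzero values of $\gamma$, so its bracket is nonpositive. For a rectangle that contains $(i,j)$, the bracket is

$$-\gamma_{ij}^2-2\gamma_{ij}(\alpha+1/b)-(\alpha-1/b)^2\le-x^{-4}.$$

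The products $X_C$ of these rectangles sum to $xc_{ij}$. Therefore

$$0\le2(1-\alpha a)^2-2+\frac{\theta s_j(g_j/b)^2-c_{ij}}{x^3}+4\eta\alpha^2 .$$

The two choices of $\alpha$ give ii) and iii). ■

The next arguments concern a sequence of problems, with varying $r$ and $\eta\to0$, and a second-order point of each. We omit the sequence index, discard initial terms, and pass to subsequences when needed. Statements are proved for an arbitrary choice of row or column in each problem, so the $o(1)$ terms are uniform. We use the following condition.

**(N)** *There is $\delta\in(0,1)$ with $g_j\ge\delta^2$ for all $j$. Along no subsequence are there a row $i$ and columns $j\ne l$ with $d_i,\,b_{ij},\,b_{il}\to0$.*

Two columns as in (N) would be $xe_i+o(1)$ and $x'e_i+o(1)$, with $x$ and $x'$ bounded above and below. Hence (N) holds if $\|X_j-tX_l\|\ge\delta$ for all $j\ne l$ and $t\ge0$. In particular, it holds if $\sigma_{\min}(X)\ge\delta$.

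**Lemma 5** *Assume $\eta\to0$ and (N). There is a positive sequence $\zeta\to0$ with the following properties, where an entry is called* large *if it is at least $\zeta$.*

*i) Every large entry satisfies $a_{ij}=o(1)$ and $g_j=B_{ii}+o(1)$.*

*ii) If row $i$ has no large entry and $p_i$ is bounded away from zero, then $\sum_jw_{ij}|g_j-d_i|=o(1)$ and $d_i\ge\delta^2-o(1)$.*

**Proof.** i) It suffices to treat entries bounded away from zero, and then to let $\zeta$ decrease slowly enough. For such an entry, $\theta s_j\le\theta\pi_i/X_{ij}\to0$. Also $c_{ij}\le\sum_{k\ne i}P_{ik}X_{kj}\le\sqrt{5b_{ij}}$. This bound when $b_{ij}\to0$, and Lemma 4 ii) otherwise, show that $c_{ij}\to0$. By (5), $b_{ij}-d_i\to0$.

Suppose that $a_{ij}$ is bounded away from zero. Lemma 4 iii) forces $b_{ij}\to0$, and so $d_i\to0$. By (7), $\sum_{l\ne j}w_{il}b_{il}\to0$. The weights in this sum add up to $a_{ij}$, so $b_{il}\to0$ for some $l\ne j$. This contradicts (N). Thus $a_{ij}\to0$, and $g_j-B_{ii}=(b_{ij}-d_i)-a_{ij}\to0$.

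ii) By Lemma 4 i), $g_j-d_i\ge-\zeta^2$ whenever $w_{ij}>0$. By (7), $\sum_jw_{ij}(g_j-d_i)\le4\eta+\zeta^2p_i$. Together these give the first claim. The second follows from $g_j\ge\delta^2$. ■

### 3.3 Local Minimizers

We first describe the spurious points that condition (N) allows.

**Proposition 6** *Let $B=B_\theta$, where $\theta\to0$ and $\theta r\le1-\varepsilon$ for a fixed $\varepsilon\in(0,1)$. Consider second-order points that satisfy (N) and $XX^\top\ne B$. Then:*

*i) some column $j_0$ has no large entry, and it satisfies $\theta s_{j_0}^2\ge\delta^4/2$ and $g_{j_0}\le1-\varepsilon/2$;*

*ii) every row without a large entry has $p_i=o(1)$;*

*iii) every column with a large entry has $s_j=O(1)$.*

**Proof.** Here $\eta\le\sqrt\theta\to0$, so Lemma 5 applies. Put $y_i=\sum_jw_{ij}/g_j$, and note that $\sum_iy_i=r$.

*Step 1: a row $i$ without a large entry satisfies*

$$p_i\le\theta r/2+o(1),\qquad y_i\le1-\varepsilon+o(1). \tag{9}$$

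This is clear if $p_i\to0$, so assume that $p_i$ is bounded away from zero. By Lemma 5 ii), all but $o(1)$ of the mass of row $i$ lies in columns $l$ with $g_l=d_i+o(1)=1-p_i+o(1)$. Call these columns typical. By Lemma 5 i), they contain no large entry.

Let $X_{kl}=h_l$ be the maximum of a typical column. Lemma 4 i) gives $p_k\ge1-g_l-o(1)$, so $a_{kl}$ is bounded away from zero. Also $g_l/b_{kl}\to1$. Lemma 4 iii) now gives $(2-o(1))h_l^3\le\theta s_l$. Since $g_l\le h_ls_l$, we get $\theta(s_l/h_l)^2\ge(2-o(1))g_l$. Using $X_{il}s_l\ge w_{il}s_l/h_l$ and (6), we obtain

$$p_i\sqrt{2d_i}-o(1)\le\sqrt\theta\,\pi_i\le\sqrt{\theta r\,p_id_i}+o(1).$$

As $d_i$ is bounded away from zero, this proves the first bound in (9). The second follows from $y_i=p_i/(1-p_i)+o(1)$.

*Step 2: all but boundedly many rows have an entry close to one.* Let $\kappa=\min\{\delta^2,\varepsilon\}/4$, and call an entry a *head* if $w_{ij}\ge1-\kappa$. By Lemma 5 i), each row and each column has at most one head. So the numbers of headless rows and headless columns are equal; call this number $m$. A row with a large entry has $p_i=w_{ij}+o(1)$ and $y_i=w_{ij}+o(1)$. Together with (9), this shows that

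$$p_i,\ y_i\le1-\kappa+o(1)\quad\text{for every headless row.} \tag{10}$$

Let row $i$ have its head in column $j$. Put $a_i=a_{ij}$, $T_{ik}=\sum_{l\ne j}X_{il}X_{kl}$ and $S_i=\sum_{k\ne i}T_{ik}^2$. Summing $X_{il}(MX)_{il}=0$ over $l\ne j$ gives

$$\sum_{k\ne i}T_{ik}(P_{ik}-\theta)=d_ia_i .$$

Since $P_{ik}\ge T_{ik}$, we get $S_i\le\eta\sqrt{S_i}+d_ia_i$. On the other hand, $S_i\ge\sum_{l\ne j}w_{il}b_{il}\ge\delta^2a_i/2$. Hence

$$\big(1-2(d_i)_+/\delta^2\big)\sqrt{S_i}\le\eta . \tag{11}$$

As $d_i\le\kappa\le\delta^2/4$, it follows that $a_i\le8\theta^2r/\delta^2$. Also $y_i\le1+a_i/\delta^2$. Summing the $y_i$ and using (10) gives $r\le(r-m)+8/\delta^4+m(1-\kappa/2)$. Thus $m=O(1)$.

This proves ii). Indeed, typical columns are headless, so the row in Step 1 would have mass at most $m\zeta^2$ in them.

*Step 3: the columns.* Let $X_{kj}$ be a non-head entry of a row with a head. Then $w_{kj}=o(1)$ and $d_k\le\kappa$, so (5) gives

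$$X_{kj}\,(g_j-\kappa-o(1))\le\theta s_j. \tag{12}$$

If column $j$ has a large entry, then $g_j\to1$, and therefore

$$s_j\le2(m+1)+\frac{1-\varepsilon}{1-\varepsilon/2}\,s_j .$$

This proves iii). By (12), the non-head entries of such a column in rows with heads have total mass $O(\theta)$.

Suppose $m\ge1$. If every headless column had a large entry, these columns would place mass $m-o(1)$ in the headless rows, contrary to (10). So some column $j_0$ has no large entry. All but $o(1)$ of its mass lies in rows with heads, and (12) gives

$$(g_{j_0}-o(1))(g_{j_0}-\kappa-o(1))\le\theta s_{j_0}^2\le\theta r\,g_{j_0}.$$

Both bounds in i) follow. It remains to exclude $m=0$.

*Step 4: if $m=0$, then $XX^\top=B$.* Permute the columns so that $X=D+E$, where the diagonal matrix $D$ contains the heads and $E\ge0$ has zero diagonal. By Step 3, $D_{ii}\to1$, and so $d_i\to0$. Now (11) gives $S_i\le(1+o(1))\theta^2r$. Since $T_{ik}\ge E_{ik}D_{kk}$, we obtain $a_i\le(1+o(1))\theta^2r\le\theta$.

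The matrix $T=ED+EE^\top$ has diagonal entries $a_i$, so $\|T\|_F^2\le(1-\varepsilon)^2+o(1)$. Let $\sigma=\|E\|_2$, with unit left singular vector $v\ge0$. Then $T^\top v=DE^\top v+\sigma^2v$ is a sum of nonnegative vectors. Hence

$$(1-o(1))\sigma^2+\sigma^4\le(1-\varepsilon)^2+o(1).$$

So $\sigma^2+\sigma^4\le1$, which gives $\sigma^4<0.39$. Thus $\omega=\sigma/\min_iD_{ii}$ satisfies $2\omega^4<1$.

From $MD+ME\ge0$ we get $M_-D\le M_+E$ entrywise. Hence $\|M_-\|_F\le\omega\|M_+\|_F$. On the support of $X$ we have $MD+ME=0$, so $M_+D\le M_-E$ there. Finally, if $X_{ik}=X_{ki}=0$, then

$$M_{ik}=(EE^\top)_{ik}-\theta\le\sqrt{a_ia_k}-\theta\le0 .$$

So every positive entry of the symmetric matrix $M$ lies in the support of $X$ or of $X^\top$. Therefore

$$\|M_+\|_F^2\le2\omega^2\|M_-\|_F^2\le2\omega^4\|M_+\|_F^2 .$$

This forces $M=0$, which was excluded. ■

**Theorem 7** *For $\varepsilon,\delta\in(0,1)$ there are $\theta_0=\theta_0(\varepsilon,\delta)\in(0,1/4]$ and $c_0=c_0(\varepsilon)>0$ with the following property. Let $r\ge2$, $B=B_\theta$ and $\theta\le\min\{\theta_0,(1-\varepsilon)/r\}$. If a second-order point $X$ is not a global minimizer, then:*

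*i) $\sigma_{\min}(X)<\delta$;*

*ii) $X$ wastes a column: either $\|X_j-tX_l\|<\delta$ for some $j\ne l$ and $t\ge0$, or some column is so spread out that $\theta s_j^2\ge\delta^4/2$;*

*iii) replacing at most two columns of $X$ by nonnegative multiples of coordinate vectors decreases $f$ by at least $c_0$.*

*In particular, every local minimizer with $\sigma_{\min}(X)\ge\delta$ is global and recovers the clusters.*

**Proof.** For each part, take a sequence of counterexamples with $\theta\to0$.

i) Condition (N) holds and $p_i\ge\delta^2$. By Proposition 6, every row has a large entry, and none of them lies in column $j_0$. So two rows have large entries in the same column. By Lemma 5 i), these rows are parallel up to $o(1)$. Hence $\sigma_{\min}(X)\to0$, a contradiction.

ii) If the first alternative fails, then (N) holds, and Proposition 6 i) gives the second.

iii) Suppose that the best decrease tends to zero. By complementarity, deleting a set $\mathcal S$ of columns increases $f$ by $\frac12\|\sum_{j\in\mathcal S}X_jX_j^\top\|_F^2$. If $t_i=d_i+\sum_{j\in\mathcal S}w_{ij}\ge0$, inserting the column $\sqrt{t_i}\,e_i$ then decreases $f$ by $t_i^2/2$. These decreases add over distinct rows. We first verify (N), in two cases.

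Suppose that some $d_k\ge0.01$. Replacing column $j$ by a multiple of $e_k$ shows that $g_j\ge0.01-o(1)$ for all $j$. If $d_i,b_{ij},b_{il}\to0$, then $i\ne k$, and replacing columns $j,l$ by multiples of $e_i,e_k$ gains at least $d_k^2/2-o(1)$. So (N) holds.

Suppose that all $d_i<0.01$. By (7), $\sum_jw_{ij}b_{ij}\le0.011$ for every $i$. Hence each row and each column has at most one entry with $w_{ij}>0.6$. Let $\mathcal I$ and $\mathcal J$ be the sets of rows and of nonzero columns with no such entry, so that $|\mathcal J|\le|\mathcal I|$. A row $i\in\mathcal I$ has mass at most $0.011/0.6$ outside $\mathcal J$, and thus mass at least $0.97$ in $\mathcal J$. Also $\sum_{j\in\mathcal J}w_{ij}g_j\le0.011+0.6p_i\le0.62$. The Cauchy–Schwarz inequality gives $\sum_{j\in\mathcal J}w_{ij}/g_j\ge0.97^2/0.62>1.5$. Summing over $i\in\mathcal I$ gives $1.5|\mathcal I|\le|\mathcal J|$, so $\mathcal I$ is empty. Every column therefore has an entry with $w_{ij}>0.6$, in distinct rows, and (N) holds.

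Now apply Proposition 6. If some $p_i\to0$, replace column $j_0$ by a multiple of $e_i$. Otherwise every row has a large entry, so two rows $i,k$ have large entries in one column $l\ne j_0$. In that case replace columns $l,j_0$ by multiples of $e_i,e_k$. Here $g_l\to1$, $\langle X_l,X_{j_0}\rangle\le\zeta s_l\to0$, and $t_i,t_k\ge1-o(1)$. In both cases the gain is at least $(1-g_{j_0}^2)/2-o(1)\ge\varepsilon/4-o(1)$, a contradiction.

The last assertion follows from i) and Theorem 3 i), since $\theta\le\min\{1/4,1/r\}<1/(1+\sqrt r)$. ■

The next result shows that $1-\varepsilon$ cannot be replaced by $1+\varepsilon$.

**Proposition 8** *Let $q$ be prime, $r=q^2+q+1$, $B=B_\theta$ and $1/q^2\le\theta<1/(q+1)$. Put $x^2=(1+\theta q)/(2q+1)$ with $x>0$. Then $X=xF$ is a strict local minimizer, and*

$$\sigma_{\min}(X)^2\ge\frac25,\qquad f(X)=\frac{rq\,(1-\theta(q+1))^2}{2(2q+1)}>0 .$$

**Proof.** Direct calculation gives $x^2-\theta=(1-\theta(q+1))/(2q+1)>0$ and

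$$M=(x^2-\theta)\big(J-(q+1)I\big),\qquad MX=x(q+1)(x^2-\theta)(J-F).$$

So $X$ is a KKT point with strict complementarity, and the formula for $f(X)$ follows. Also $\sigma_{\min}(X)^2=qx^2\ge2/5$.

Two points lie on only one line, so every $X_C$ vanishes. With $\varphi_{ij}=w_{ij}\gamma_{ij}$, identity (8) becomes

$$Q(X\circ\gamma)=2\sum_i\Big(\sum_j\varphi_{ij}\Big)^2+\Big(2-\frac\theta{x^2}\Big)\sum_j\Big(\sum_i\varphi_{ij}\Big)^2+\Big(\frac{\theta(q+1)}{x^2}-2\Big)\|\varphi\|_F^2 .$$

The second coefficient is positive. The third is positive exactly when $\theta(2q^2+q+1)>2$, which holds for $\theta\ge1/q^2$. The second-order sufficient conditions [12, Theorem 12.6] complete the proof. ■

**Remark 9** *(i) For $\theta=(1+\varepsilon)/r$ and large $q$, the local minimizer $xF$ has objective value $(1+o(1))r/4$, while $f(0)=(1+o(1))r/2$. Each of its rows has $q+1$ equal largest entries.*

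*(ii) Theorem 7 iii) needs no conditioning assumption. Every KKT point there has $f\le\|B\|_F^2/2\le r$. Take a limit point of Algorithm 1, make the best two-column replacement, and restart with $\Upsilon$ equal to the new value. From any start, this reaches a global minimizer after at most $r/c_0$ restarts. The inserted columns are cluster indicators, so this statement describes the landscape and is not a practical clustering method.*

### 3.4 Limit Points under a Bounded Penalty

Stability for the augmented Lagrangian is stronger than second-order stationarity, because $U$ is not restricted to the support. This moves the threshold from order $1/r$ to order $1/\sqrt r$.

**Theorem 10** *For $\delta,K>0$ there is $c_1>0$ with the following property. If $B$ satisfies (4) with $\theta\le c_1/\sqrt r$, then every $K$-stable point with $\sigma_{\min}(X)\ge\delta$ recovers the clusters.*

**Proof.** Let $X_{ij}>0$. Take $V=e_ie_j^\top$ and $U=(e_i+z)e_j^\top$ with $z_i=0$. Then

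$$H_K(U,V)=2Q(V)+2z^\top(Me_i+X_{ij}X_j)+(g_j+K)\|z\|^2 .$$

Minimizing over $z$ gives

$$\sum_{k\ne i}(P_{ik}-B_{ik}+X_{ij}X_{kj})^2\le2(g_j+K)(g_j-d_i+w_{ij}). \tag{13}$$

Consider a sequence of counterexamples with $\eta\to0$. Condition (N) holds and $p_i\ge\delta^2$. Suppose that row $i$ has no large entry. By Lemma 5 ii), there is a $j$ with $X_{ij}>0$ for which the right side of (13) tends to zero. By (7), the square root of the left side is at least

$$\sqrt{R_i}-\eta\ge\sqrt{p_id_i}-\eta\ge\delta^2-o(1),$$

a contradiction. So every row has a large entry, which carries all but $o(1)$ of its mass. These entries lie in distinct columns because $\sigma_{\min}(X)\ge\delta$. Hence $X$ recovers the clusters. ■

Thus, for $\theta\le c_1/\sqrt r$ with $\delta^2=2/5$, the local minimizers in Proposition 8 cannot be limit points of Algorithm 1 when $\rho_k\le K$. Exact factors are $\rho$-stable for every $\rho\ge0$. Theorem 3 ii) therefore shows that the order $1/\sqrt r$ cannot be improved.

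## 4 Noisy Data

Fix $r$ and $W$, where $W$ has positive diagonal. Let $n\to\infty$ with each $n_i/n$ tending to a positive limit, and let $B$ now denote the limiting reduced matrix. Assume that the symmetric noise satisfies

$$\|N\|_2=O(\sqrt n),\qquad\max_{a,i}|(NZ)_{ai}|=o(n). \tag{14}$$

By standard concentration bounds, (14) holds almost surely if the entries on and above the diagonal are independent, uniformly sub-Gaussian, and centered off the diagonal. This covers the dense stochastic block model. It also covers Gaussian noise clipped at zero, as in [7], when the planted clusters are disjoint. Clipping itself creates a positive $\theta$. We keep the normalization by $\lambda$ from Section 3.

**Theorem 11** *Assume (14). In each of the following cases, the row maxima of $X^{(n)}$ label all points correctly, up to a permutation, for all large $n$.*

*i) $B=B_\theta$ with $\theta<1/(1+\sqrt r)$, and $X^{(n)}$ is a global minimizer.*

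*ii) $B$ is as in Theorem 7, and $X^{(n)}$ is a second-order point with $\sigma_{\min}(X^{(n)})\ge\delta$.*

*iii) $B$ is as in Theorem 10, and $X^{(n)}$ is a $K$-stable point with $\sigma_{\min}(X^{(n)})\ge\delta$.*

*Conversely, for large $n$, the setting of Theorem 3 ii) admits a global minimizer that uses at most $\varepsilon r$ labels. The setting of Proposition 8 admits a spurious local minimizer at distance $o(1)$ from $x\Phi F$.*

**Proof.** Write $X=X^{(n)}$ and $\widehat N=A-\Phi B\Phi^\top$. Then $\|\widehat N\|_2\to0$. Uniformly, the rows of $\widehat N$ have norm $O(n^{-1/2})$ and those of $\widehat N\Phi$ have norm $o(n^{-1/2})$.

Complementarity gives $\|X_j\|^4\le X_j^\top AX_j$, so $X$ is bounded. By (2), $X^\perp\to0$. Along a subsequence, $\bar X\to X^*$, and $X^*$ is a KKT point for $B$ with $\sigma_{\min}(X^*)=\lim\sigma_{\min}(X)$.

Every direction supported on $X^*$ has the form $X^*\circ\gamma$. The matrix $X\circ(Z\gamma)$ is supported on $X$ and differs from $\Phi(X^*\circ\gamma)$ by $o(1)$. Using this direction, together with $U=\Phi\bar U$, shows that second-order stationarity and $K$-stability pass to $X^*$. Global optimality passes to $X^*$ as well, because $\operatorname{tr}(X^\top\widehat NX)\to0$ uniformly on bounded sets. By Theorems 3, 7 and 10, $X^*$ is nonsingular and recovers the clusters.

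Let the point $a$ lie in cluster $i$. By the KKT conditions, $\sqrt{n_i}\,X_{a,:}$ minimizes $\frac12z(X^\top X)z^\top-\sqrt{n_i}\,(AX)_{a,:}z^\top$ over row vectors $z\ge0$. Uniformly in $a$,

$$\sqrt{n_i}\,(AX)_{a,:}=(B\bar X)_{i,:}+\sqrt{n_i}\,(\widehat N\Phi)_{a,:}\bar X+\sqrt{n_i}\,\widehat N_{a,:}X^\perp\to(BX^*)_{i,:}. \tag{15}$$

Also $X^\top X\to X^{*\top}X^*\succ0$. The minimizer of a strongly convex quadratic program depends continuously on its data, so $\sqrt{n_i}\,X_{a,:}\to X^*_{i,:}$ uniformly. Every subsequence has a further subsequence of this kind, which proves i)–iii).

Next let $X^*>0$ be the factor from Theorem 3 ii). The best positive semidefinite approximation of $A$ of rank $r$ differs from $\Phi B\Phi^\top$ by $o(1)$ in spectral norm. So it has a factor $X=\Phi X^*+o(1)$, and this factor satisfies $AX=XX^\top X$. By (15), $\sqrt{n_i}\,X_{a,:}\to X^*_{i,:}$ uniformly. Hence $X$ is eventually positive and has the same labels as $X^*$. It is then a global minimizer of (1).

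Finally, minimize $f$ over the nonnegative matrices in a small fixed closed ball around $x\Phi F$. By (3), Proposition 8 and $\|\widehat N\|_2\to0$, the minimizers approach the center, so they are local minimizers of (1). Their values exceed $f(\Phi B^{1/2})$ by an amount bounded away from zero. ■

By Proposition 2, case ii) applies to every well-conditioned limit point of Algorithm 1, from any start. Case iii) applies to those limit points when the unnormalized penalty stays below $K\lambda$.

## 5 Conclusion

For planted clusters of equal size, we found two sharp thresholds for SymNMF. Well-conditioned spurious local minimizers first appear at $\theta\sim1/r$, and global minimizers that give the wrong clusters first appear at $\theta\sim1/\sqrt r$. Under a bounded penalty, well-conditioned limit points of the second-order augmented Lagrangian method remain correct up to the second order of magnitude.

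Three questions remain open. We do not know whether the ill-conditioned second-order points in Theorem 7 can be true local minimizers when $B=B_\theta$ exactly. We give no condition that keeps the penalty bounded. Our proofs also do not cover the overlapping planted factors used in the experiments of [7].
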